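# Short Proofs of the Efficiency of Algebraic Simplex Algorithms for MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Algebraic Simplex (AS) algorithm solves a Markov Decision Problem (MDP) by changing one action at a time, and is told only which changes would improve its current policy. The main result of Mukherjee and Kalyanakrishnan (CPAIOR 2025) is that such algorithms can be efficient in three settings: many states, many actions, and deterministic transitions. We give short, self-contained proofs for all three, with bounds that are at least as strong. The chief simplification is in the deterministic setting, where counting the breakpoints of piecewise-linear functions replaces the flux analysis of Post and Ye. For $n$ states and $k$ actions, this also lowers the number of iterations from $O(n^7k^3\log^2 n)$ to $O(n^4k)$.

**Keywords:** Markov Decision Process · Simplex · Policy Iteration · Strongly Polynomial Algorithms

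## 1 Introduction

MDPs are a standard model of planning under uncertainty. An optimal policy can be found by the Simplex method, which repeatedly replaces the action at one state by an improving one. Common pivot rules consult numerical information, such as the size of each improvement. Mukherjee and Kalyanakrishnan [13] ask what can be achieved from the *set* of improving actions alone. They adapt three algorithms to this restriction. Below, $n\ge2$ is the number of states, $k\ge2$ is the number of actions, and $m=nk$.

1. Random-Facet [9, 12] is subexponential in $n$. Its analysis in [13] quotes the solution of a recurrence from [12].
2. Clarkson's algorithm [2] is suited to large $k$. Its analysis in [13] quotes Clarkson's sampling estimates and his recursion.
3. The max-gain rule is strongly polynomial on deterministic MDPs (DMDPs) [14]. Its adaptation in [13] relies on the flux estimates, contraction inequalities and action-elimination lemmas of Post and Ye.

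### 1.1 Main Result

The following theorem gathers the guarantees of [13] (Theorems 2 and 3 there, and the bound derived from Theorem 5), each in a sharper form.

**Theorem 1.** *There are AS algorithms $\mathcal A_1,\mathcal A_2,\mathcal A_3$ that reach an optimal policy from any initial policy, with the following guarantees.*

*(a) On every MDP, $\mathcal A_1$ makes at most $e^{2\sqrt{n(1+\ln m)}}$ switches in expectation.*

*(b) On every MDP, $\mathcal A_2$ makes $O\big(\log^2 m+e^{O(\sqrt{n\log n})}\big)$ switches in expectation.*

*(c) On every DMDP, the deterministic algorithm $\mathcal A_3$ makes at most $n^3(4n+1)k$ switches.*

The proofs use no outside results and allow ties between policies. The algorithms that witness the bounds differ from those of [13], most substantially in part (c). Section 6.3 explains the relationship.

Sections 2 and 3 give the definitions. Sections 4, 5 and 6 prove the three parts. Section 6 holds the main new argument and is independent of Sections 4 and 5.

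## 2 MDPs and Policy Improvement

An **MDP** $M=(S,A,T,R,\gamma)$ has states $S=\{1,\dots,n\}$, actions $A$, transition probabilities $T$, rewards $R$, and a discount factor $\gamma\in[0,1)$. Elements of $P=S\times A$ are called **pairs**. In a **DMDP**, each pair has a single successor state.

A **policy** $\pi:S\to A$ is identified with its set of $n$ pairs. Its transition matrix is $T^\pi$. Its **values** and **action values** are the unique solution of the Bellman equations

$$V^\pi(s)=Q^\pi(s,\pi(s)),\qquad Q^\pi(s,a)=R(s,a)+\gamma\sum_{s'}T(s,a,s')V^\pi(s').$$

A policy is **optimal** if it maximises the values of all states. The set of **improving pairs** of $\pi$ is

$$J^\pi=\{(s,a):Q^\pi(s,a)>V^\pi(s)\},$$

which is disjoint from $\pi$. **Switching** $p=(s,a)$ gives the policy $\pi[p]$, which takes $a$ at $s$ and agrees with $\pi$ elsewhere. We need one classical fact [8].

**Lemma 1.**

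*(i) If $p\in J^\pi$, then $V^{\pi[p]}\ge V^\pi$, with strict inequality at the state of $p$.*

*(ii) If a policy $\sigma$, started at $u$, never uses a pair of $J^\pi$, then $V^\sigma(u)\le V^\pi(u)$.*

*Proof.* For any policy $\sigma$, put $g(s)=Q^\pi(s,\sigma(s))-V^\pi(s)$. The Bellman equations give $V^\sigma-V^\pi=g+\gamma T^\sigma(V^\sigma-V^\pi)$, so

$$V^\sigma-V^\pi=\sum_{t\ge0}(\gamma T^\sigma)^t g.$$

For $\sigma=\pi[p]$, the vector $g$ is positive at the state of $p$ and zero elsewhere. In (ii), $g\le0$ at every state that $\sigma$ can reach from $u$. ∎

Say that $\pi$ **solves** $F\subseteq P$ if $\pi\subseteq F$ and $J^\pi\cap F=\emptyset$. By (i), every set $F$ that contains a policy has a solution. By (ii), a solution maximises all values among the policies in $F$. Hence all solutions of $F$ have the same values and the same improving pairs, and a solution of $P$ is optimal.

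## 3 Algebraic Simplex Computation Model

In each iteration, an **AS algorithm** [13] receives $J^\pi$ for its current policy $\pi$, switches one pair of $J^\pi$, and updates its memory. It may use randomness. Its memory and its work per iteration must be polynomial in $n$ and $k$. It sees no values or rewards, and it is not given the transition graph.

We write algorithms as ordinary programs that act on a global policy $\pi$. One AS iteration runs the program up to its next switch, and the memory holds the program's state. The run stops once $J^\pi=\emptyset$.

### 3.1 Earlier Algorithms and Analyses

The algorithm $\mathcal A_1$ and the notion of a fixed pair come from Matoušek, Sharir and Welzl [12], who solve the resulting recurrence with generating functions. Gärtner [5] gives a short analysis for two actions. Zwick [17] obtains the sharper bound $e^{O(\sqrt{n\log k})}$ through a differential equation. We discard the displaced action, as is natural with two actions. The bound required here then follows from a single induction.

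The algorithm $\mathcal A_2$ uses Clarkson's reweighting method [2] in place of the recursive method adapted in [13]. Its analysis condenses that of Brise and Gärtner [1], and the symmetry argument in it is the sampling lemma of Gärtner and Welzl [6].

The closest predecessor of $\mathcal A_3$ is Madani's freezing policy iteration [11]; see also Dadush et al. [4]. Madani releases states one at a time, so that every new cycle passes through the latest state. He analyses greedy multi-state updates as a form of Newton's method. Those updates compare numerical values, so they are not AS steps. We combine his schedule with Cunningham's round-robin rule [3]. We also use the fact that parametric path values have few slopes, familiar from Karp and Orlin [10]. Our contribution is Lemma 4, which shows that under this schedule no greedy choice is needed. Without such a schedule, even Howard's greedy policy iteration is exponential on DMDPs [16].

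| Setting | Iterations in [13] | Iterations here |
|---|---|---|
| Many states | $\mathrm{poly}(n,m)\,e^{O(\sqrt{n\log m})}$ | $e^{2\sqrt{n(1+\ln m)}}$ |
| Many actions | $O(n^2m+e^{O(\sqrt{n\log n})})$ | $O(\log^2m+e^{O(\sqrt{n\log n})})$ |
| DMDPs | $O(n^7k^3\log^2n)$ | $O(n^4k)$ |

Table 1: Upper bounds for AS algorithms. The first two rows hold in expectation.

## 4 $\mathcal A_1$: Random-Facet

Let $v(\pi)=\sum_sV^\pi(s)$. For $F\subseteq P$, let $v(F)$ be the maximum of $v(\pi)$ over policies $\pi\subseteq F$, or $-\infty$ if there is none. Write $F-p$ for $F\setminus\{p\}$.

Call $p\in F$ **essential** in $F$ if $v(F-p)<v(F)$. Essential pairs belong to every solution of $F$, so there are at most $n$ of them. By Lemma 1(i), if $p\in F$ is improving for a solution of $F-p$, then $p$ is essential in $F$.

### 4.1 Algorithm

The algorithm $\mathcal A_1$ calls Facet$(P)$.

```
Facet(F):                              (requires π ⊆ F)
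    if F = π then return
    pick p ∈ F \ π uniformly at random
    Facet(F − p)
    if p ∈ J^π then
        let q be the pair of π at the state of p
        π ← π[p]
        Facet(F − q)
```

The recursion has depth at most $m$. Between consecutive switches it descends once and then ascends once. So $\mathcal A_1$ is an AS algorithm.

### 4.2 Analysis

**Lemma 2.** *Facet$(F)$ solves $F$ with at most $e^{2\sqrt{n(1+\ln|F|)}}$ switches in expectation.*

*Proof.* By induction, the first call solves $F-p$. If $p$ is not then improving, $F$ is solved. Otherwise $p$ is essential, so every solution of $F$ contains $p$ and omits $q$. The second call, which solves $F-q$, therefore solves $F$.

Call $f\in F$ *fixed* in a call if $v(F-f)<v(\pi)$ when the call begins. Fixed pairs belong to $\pi$. They remain fixed in recursive calls, since $F$ shrinks and $v(\pi)$ does not decrease.

Take $t>0$, and put $z=1+1/t$ and $c_j=\prod_{i=1}^j(1+t/i)$. We show by induction on $j$ that if $|F|=n+j$ and at least $n-d$ pairs are fixed, then the number $N$ of switches satisfies

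$$1+\mathbb E[N]\le z^dc_j.$$

For $j=0$ this holds because $N=0$ and $d\ge0$. For $j\ge1$, list $F\setminus\pi$ as $p_1,\dots,p_j$, in nondecreasing order of $v(F-p_i)$.

Suppose $p_i$ is picked and is switched after the first call. The new policy $\pi'$ has $v(\pi')>v(F-p_i)$, so $p_1,\dots,p_i$ become fixed as well. This switch and the second call thus cost at most $z^{d-i}c_{j-1}$ in expectation. The first call costs at most $z^dc_{j-1}-1$. Since $\sum_{i\ge1}z^{-i}=t$,

$$1+\mathbb E[N]\le z^dc_{j-1}+\frac1j\sum_{i=1}^jz^{d-i}c_{j-1}\le z^dc_{j-1}\Big(1+\frac tj\Big)=z^dc_j.$$

Finally, let $h=1+\ln|F|$. Then $z^nc_j\le e^{n/t+th}$, and we choose $t=\sqrt{n/h}$. ∎

Taking $F=P$ proves Theorem 1(a).

## 5 $\mathcal A_2$: Reweighting

When there are many actions, we apply Facet to small samples, favouring pairs that have often been improving.

### 5.1 Algorithm

Put $r=2n^2$ and $L=\lceil6n\ln(2m)\rceil$.

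```
while J^π ≠ ∅ do                                      (a batch)
    switch any pair of J^π
    μ(p) ← 1 for all p ∈ P
    repeat L times                                    (a round)
        draw p_1, …, p_r independently from P,
            with probabilities proportional to μ
        Facet(π ∪ {p_1, …, p_r})
        double μ(p) for all p ∈ J^π
```

Weights have at most $L+1$ bits, and every batch begins with a switch. Hence the memory and the work between switches are polynomial, and $\mathcal A_2$ is an AS algorithm.

### 5.2 Analysis

**Lemma 3.** *From any starting policy, a batch ends at an optimal policy with probability at least $1/2$.*

*Proof.* Condition on $\pi$ and $\mu$ at the start of a round, and let $\pi'$ be the policy at its end. Imagine one more independent draw $p_{r+1}$, and put $F=\pi\cup\{p_1,\dots,p_{r+1}\}$.

If $p_{r+1}\in J^{\pi'}$, then $p_{r+1}$ differs from all the other draws and is essential in $F$. At most $n$ of the $r+1$ draws can have this property. By symmetry,

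$$\frac{\mathbb E[\mu(J^{\pi'})]}{\mu(P)}=\Pr[p_{r+1}\in J^{\pi'}]\le\frac n{r+1}\le\frac1{2n},$$

where the weight of a set is the sum of the weights of its pairs. At the end of the batch, therefore, $\mathbb E[\mu(P)]\le me^{L/(2n)}$.

Fix an optimal policy $\pi^\star$. If the batch ends at a non-optimal policy, then by Lemma 1(ii) each round has doubled the weight of one of the $n$ pairs of $\pi^\star$. In that case $\mu(P)\ge2^{L/n}$. By Markov's inequality, this has probability at most

$$me^{-(\ln2-1/2)L/n}\le me^{-L/(6n)}\le\tfrac12.\qquad∎$$

The expected number of batches is thus at most $2$. Each round calls Facet on at most $3n^2$ pairs. By Lemma 2, the expected number of switches is at most

$$2+2Le^{2\sqrt{n(1+\ln(3n^2))}}=(\log m)\,e^{O(\sqrt{n\log n})}.$$

The inequality $ab\le a^2+b^2$ now gives Theorem 1(b).

## 6 $\mathcal A_3$: Round-Robin in Stages

In this section, $M$ is a DMDP.

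### 6.1 Algorithm

We release the states one at a time. After each release, we cycle through the available pairs until none is improving.

```
F ← π
for s = 1, …, n do                                    (a stage)
    F ← F ∪ ({s} × A)
    while J^π ∩ F ≠ ∅ do
        for each p ∈ F, in a fixed order, do          (a sweep)
            if p ∈ J^π then π ← π[p]
```

Every sweep makes a switch, and the algorithm need only remember $s$ and its position in the sweep. So it is an AS algorithm with $O(\log m)$ bits of memory. Each stage ends with a solution of $F$, and the last stage has $F=P$.

### 6.2 Analysis

The idea is to treat the value of the newly released state as a parameter. Each sweep will either move this parameter onto or past a breakpoint, or bring one more state to its best value for the current parameter.

**Lemma 4.** *Each stage has at most $n(4n+1)$ sweeps.*

*Proof.* Fix a stage $s$, its set $F$, and its initial policy $\rho$. Since $\rho$ solves the previous set $F$,

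$$J^\rho\cap F\subseteq\{s\}\times A.\tag{1}$$

For real $x$, form a DMDP $M_x$ by redirecting every pair whose successor is $s$ to a new absorbing state $\bot$. This state earns $(1-\gamma)x$ per step, so its value is $x$. Write $V_x^\sigma$ for the values of $\sigma$ in $M_x$, and let

$$W_x(u)=\max_{\sigma\subseteq F}V_x^\sigma(u).$$

For $u\in S$, the function $x\mapsto V_x^\sigma(u)$ is affine. Its slope is $\gamma^\ell$ if $\sigma$ first reaches $\bot$ from $u$ after $\ell\in\{1,\dots,n\}$ steps, and $0$ if it never reaches $\bot$. So $W_x(u)$ is an upper envelope of lines with at most $n+1$ distinct slopes, and has at most $n$ breakpoints.

Partition the real line into these breakpoints and the remaining open intervals. Call the parts the *cells* of $u$; there are at most $2n+1$. For every policy $\sigma\subseteq F$,

$$\text{if }V_x^\sigma(u)=W_x(u)\text{ at one point of a cell of }u,\text{ then this holds on the whole cell.}\tag{2}$$

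This is trivial for a one-point cell. On an open cell, $W_x(u)-V_x^\sigma(u)$ is affine and nonnegative, so it vanishes everywhere if it vanishes anywhere.

Now let $x=V^\pi(s)$, where $\pi$ is the current policy. By Lemma 1(i), $x$ never decreases. For this $x$, the vector $V^\pi$ also satisfies the Bellman equations of $\pi$ in $M_x$. Hence $\pi$ has the same values and the same improving pairs in $M$ and in $M_x$. Call $u$ *settled* if $V_x^\pi(u)=W_x(u)$. The state $\bot$ is always settled.

**Claim A.** *A settled state $u$ stays settled as long as $x$ stays in the same cell of $u$.*

Suppose a switch changes $\pi$ to $\pi'$, and changes $x$ to a point $x'$ of the same cell. The switch is improving in $M_x$, so $V_x^{\pi'}(u)\ge V_x^\pi(u)=W_x(u)$. Equality must hold, and (2) gives $V_{x'}^{\pi'}(u)=W_{x'}(u)$.

**Claim B.** *If $x$ stays in one cell of every state during a sweep, then some unsettled state becomes settled in that sweep.*

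Let $\sigma$ solve $F$ in $M_x$ at the start of the sweep. By (2), $V_x^\sigma=W_x$ throughout the sweep.

At the start, $F$ contains an improving pair, so some state is unsettled by Lemma 1(i). Follow $\sigma$ from that state in $M_x$. The walk reaches either $\bot$ or a cycle within $S$. Such a cycle is also a cycle of $\sigma$ in $M$, and it avoids $s$ because no pair enters $s$ in $M_x$. By (1) and Lemma 1(ii), each state $y$ on the cycle satisfies

$$W_x(y)=V^\sigma(y)\le V^\rho(y)\le V^\pi(y),$$

and so is settled. In either case the walk reaches a settled state. Hence some pair $p\in\sigma$ leads, in $M_x$, from an unsettled state $u$ to a settled state $w$.

By Claim A, $w$ stays settled during the sweep. Just after the sweep has processed $p$, we have $p\notin J^\pi$, whether or not $p$ was switched. At that moment,

$$V_x^\pi(u)\ge R(p)+\gamma V_x^\pi(w)=R(p)+\gamma V_x^\sigma(w)=V_x^\sigma(u)=W_x(u).$$

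So $u$ has become settled, which proves Claim B.

It remains to count. For each state, $x$ changes cell at most $2n$ times, so at most $2n^2$ sweeps contain a change of cell. By Claim B, each other sweep settles a state within one of its cells. By Claim A, this happens at most once per state and cell. The number of sweeps is therefore at most $2n^2+n(2n+1)=n(4n+1)$. ∎

There are $n$ stages, and each sweep makes at most $nk$ switches. This proves Theorem 1(c), and completes the proof of Theorem 1.

### 6.3 Relation to the Algorithm $\mathcal L_3'$

The DMDP algorithm $\mathcal L_3'$ of [13] iterates an operator $\eta$. Starting from $\pi$, this operator takes each $p\in J^\pi$ in turn, and switches pairs of the stored policy $\pi[p]$ until none of them is improving.

Lemma 4 uses only two properties of a sweep: it consists of improving switches within $F$, and each pair of $F$ is non-improving at some moment during it. One application of $\eta$, restricted to $F$, has both. So $\mathcal L_3'$, when run in stages, needs only $O(n^3)$ applications of $\eta$.

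We make no claim about $\mathcal L_3'$ without stages, whose published analysis has a gap. Lemma 4 of [13] asserts that whenever $\eta$ creates a cycle, it multiplies $v(\pi^\star)-v(\pi)$ by at most $1-1/n$. For a counterexample, take three states and $\gamma=0.9$, and let $\pi$ use a self-loop of reward $0$ at each state. The other actions are $1\to2$ with reward $1$, $2\to1$ with reward $0$, and a loop at $3$ with reward $0.1$. Then $\eta$ switches the first and third of these, creating a cycle. The difference falls only from $11$ to $9$, which exceeds $\frac23\cdot11$. Qiao et al. [15, Example 4.8] describe a similar obstacle for simultaneous switches. Theorem 1(c) shows that the conclusion of [13] about the AS model holds regardless.

## 7 Summary

All three efficiency guarantees for AS algorithms follow from policy improvement by short arguments: one induction for many states, one weight comparison for many actions, and one count of breakpoints for deterministic transitions. The last argument needs no flux, no rate of convergence and no elimination of actions. Its bound of $O(n^4k)$ switches is also smaller than the $O(n^4k^2\log^2n)$ bound of Hansen, Kaplan and Zwick [7] for the max-gain rule, which has access to numerical values.

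## References

1. Brise, Y., Gärtner, B.: Clarkson's Algorithm for Violator Spaces. arXiv:0906.4706 (2009)
2. Clarkson, K.L.: Las Vegas Algorithms for Linear and Integer Programming When the Dimension is Small. J. ACM **42**(2), 488–499 (1995)
3. Cunningham, W.H.: Theoretical Properties of the Network Simplex Method. Math. Oper. Res. **4**(2), 196–208 (1979)
4. Dadush, D., Koh, Z.K., Natura, B., Végh, L.A.: An Accelerated Newton–Dinkelbach Method and its Application to Two Variables Per Inequality Systems. arXiv:2004.08634 (2020)
5. Gärtner, B.: The Random-Facet Simplex Algorithm on Combinatorial Cubes. Random Struct. Algorithms **20**(3), 353–381 (2002)
6. Gärtner, B., Welzl, E.: A Simple Sampling Lemma: Analysis and Applications in Geometric Optimization. Discrete Comput. Geom. **25**(4), 569–590 (2001)
7. Hansen, T.D., Kaplan, H., Zwick, U.: Dantzig's Pivoting Rule for Shortest Paths, Deterministic MDPs, and Minimum Cost to Time Ratio Cycles. In: Proc. SODA 2014. SIAM (2014)
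8. Howard, R.A.: Dynamic Programming and Markov Processes. MIT Press (1960)
9. Kalai, G.: A Subexponential Randomized Simplex Algorithm. In: Proc. STOC 1992, pp. 475–482. ACM (1992)
10. Karp, R.M., Orlin, J.B.: Parametric Shortest Path Algorithms with an Application to Cyclic Staffing. Discrete Appl. Math. **3**(1), 37–45 (1981)
11. Madani, O.: On Policy Iteration as a Newton's Method and Polynomial Policy Iteration Algorithms. In: Proc. AAAI 2002. AAAI Press (2002)
12. Matoušek, J., Sharir, M., Welzl, E.: A Subexponential Bound for Linear Programming. Algorithmica **16**(4/5), 498–516 (1996)
13. Mukherjee, D., Kalyanakrishnan, S.: On the Efficiency of Algebraic Simplex Algorithms for Solving MDPs. In: Proc. CPAIOR 2025, pp. 119–136. Springer (2025)
14. Post, I., Ye, Y.: The Simplex Method is Strongly Polynomial for Deterministic Markov Decision Processes. Math. Oper. Res. **40**(4), 859–868 (2015)
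15. Qiao, X., Xu, J., Wang, X., Yao, T.: Strongly Polynomial Multi-Switch Policy Iteration via Cycle Gating. arXiv:2612.19503 (2026)
16. Zhong, H., Ye, Y.: Policy Iteration Is Not Polynomial for Deterministic Markov Decision Processes: The Price of Algorithmic Anarchy. arXiv:2609.40147 (2026)
17. Zwick, U.: Improved Subexponential Analysis of the Random-Action-Removal Algorithm for 2-Player Turn-Based Games and Non-Binary AUSOs. arXiv:2607.06334 (2026)
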